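# Limits of overshoot-free tuning of passivity-based controllers for mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the overshoot-removal rules for passivity-based control of mechanical systems can be extended. We study the linearization of the closed loop at a nondegenerate minimum of the shaped energy, and we measure the overshoot along the step, in the metric of the shaped stiffness. First, we prove that every nonzero gyroscopic matrix causes overshoot, whatever the inertia, damping, and stiffness. Then, we characterize the overshoot-free systems. They remain overshoot-free under all small changes of the damping exactly when they satisfy Duffin's overdamping condition, so a real spectrum is not enough. Additionally, for each fixed strictly overdamped system, we find the least overshoot compatible with a gyroscopic matrix of small norm $\gamma$. It has order $\gamma^\kappa$ if the slow poles are simple and equals $\exp(-(c+o(1))/\gamma)$ otherwise, and we give formulas for $\kappa$ and $c$. We finish with examples, including one in which gyroscopic forces lower the overshoot from nearly 100% to nearly zero.

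## I. Introduction

Many positioning tasks require a mechanism to reach its set point without passing it. For one degree of freedom, the solution is to damp the system at least critically. With several coupled degrees of freedom, the poles alone no longer decide the matter.

Passivity-based control (PBC) stabilizes a mechanical system by assigning its energy, damping, and interconnection [3]. Its transient is usually tuned through the linearized spectrum, either by eigenvalue assignment [4] or through the theory of saddle point matrices [5]. Following the second route, Chan-Zheng, Borja, and Scherpen [1], [2] give a lower bound on the damping that makes the spectrum real when there are no gyroscopic forces, and they use it as a rule for removing overshoot. Their experiments in [1] also indicate that gyroscopic forces can reduce oscillations; see also [6]. They leave tuning rules for intrinsic gyroscopic forces as future work.

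In vibration theory, Duffin [7] introduced the overdamped systems, whose real spectrum splits into a slow and a fast group; see also [8]. Figotin and Welters [9] study overdamping with gyroscopic forces, and Arnold, Gendelman, and Zharnitsky [10] study critical damping for two degrees of freedom. These notions are spectral. In the time domain, the limits of monotonic tracking for single-input systems are described in [11].

The closest precedent we know for our first theorem is due to DePrima and Richard [12] and Johnson [13]: a matrix whose powers all have positive definite Hermitian part is Hermitian. This applies to massless systems, whose response is a semigroup. That property is lost when inertia is present.

To our knowledge, none of these works determines which mechanical closed loops are free of overshoot, or how much overshoot gyroscopic forces must cause. Our contributions concern the linearized closed loop and the overshoot of Definition 1. They are the following.

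- (i) Every nonzero gyroscopic matrix produces overshoot (Theorem 1). Hence, no rule for removing overshoot exists when the intrinsic gyroscopic term is nonzero at the set point. This also holds for small steps of the nonlinear system.
- (ii) We give a necessary and sufficient algebraic test for zero overshoot. The responses of the systems that pass it are mixtures of critically damped responses (Theorem 2).
- (iii) Duffin's condition is the weakest possible rule for zero overshoot that tolerates small errors in the damping matrix (Theorem 3).
- (iv) For each strictly overdamped system, we prove matching lower and upper bounds on the least overshoot under small gyroscopic forces of prescribed norm (Theorem 4).

Section II formulates the problem. Section III proves (i), Section IV proves (ii) and (iii), and Section V proves (iv). Section VI contains examples, and Section VII concludes.

**Notation:** The relations $\succ$ and $\succeq$ refer to real symmetric matrices. We write $\operatorname{sym}A=(A+A^\top)/2$ and $\operatorname{skew}A=(A-A^\top)/2$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $e_i$ is the $i$th canonical basis vector. A subscript $\star$ denotes evaluation at the equilibrium.

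## II. Preliminaries and problem formulation

### A. The target dynamics

Let $M_o(q)$ be the inertia matrix of the plant. The closed loops considered in [1] are

$$
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&M_o^{-1}M_d\\-M_dM_o^{-1}&J_2-D_d\end{bmatrix}\nabla H_d,
\qquad H_d=\tfrac12p^\top M_d^{-1}(q)p+U_d(q), \tag{1}
$$

where $q,p\in\mathbb R^n$, $M_o,M_d\succ0$, $D_d\succeq0$, and $J_2=-J_2^\top$. All data are twice continuously differentiable.

**Assumption 1.** The set point satisfies $\nabla U_d(q_\star)=0$ and $K:=\nabla^2U_d(q_\star)\succ0$.

Put $T:=M_{d\star}^{-1}M_{o\star}$ and

$$
M:=T^\top M_{d\star}T,\qquad D:=T^\top D_{d\star}T,\qquad J:=T^\top J_{2\star}T.
$$

With $\tilde q:=q-q_\star$, the linearization of (1) at $(q_\star,0)$ is

$$
M\ddot{\tilde q}+(D-J)\dot{\tilde q}+K\tilde q=0,
\qquad M,K\succ0,\quad D\succeq0,\quad J=-J^\top. \tag{2}
$$

In the decomposition $J_2=\hat J+J_g$ of [1], [14], the term $\hat J$ vanishes at $p=0$. Thus $J\ne0$ means that the intrinsic gyroscopic term $J_g$ is nonzero at $q_\star$.

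For $J=0$, the rule of [1, Theorem 4] is

$$
\lambda_{\min}(D_{d\star})^2\ge4\,\lambda_{\max}(T^{-\top}KT^{-1})\,\lambda_{\max}(M_{d\star}). \tag{3}
$$

### B. The overshoot

Let $P(t)$ be the matrix solution of (2) with $P(0)=K^{-1}$ and $\dot P(0)=0$. A motion that starts at rest is $\tilde q(t)=P(t)f$, where $f=K\tilde q(0)$.

**Definition 1 (Overshoot).** The overshoot of (2) is

$$
\mathcal O:=\sup_{t\ge0,\ f\ne0}\max\left\{0,\,-\frac{f^\top P(t)f}{f^\top K^{-1}f}\right\}.
$$

The quotient equals $\tilde q(0)^\top K\tilde q(t)/\tilde q(0)^\top K\tilde q(0)$, which is the remaining fraction of the step. Equivalently, apply a constant load $f$ to (2), starting from equilibrium. Then $\mathcal O$ is the worst relative overshoot, in the usual sense, of the collocated displacement $f^\top\tilde q$. It is invariant under linear changes of the configuration coordinates, and $\mathcal O\le1$ because the energy does not increase.

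**Remark 1.** Lower bounds on $\mathcal O$ carry over to two other settings. If $K$ is diagonal, the quotient is a weighted average of the ratios $\tilde q_i(t)/\tilde q_i(0)$ over the displaced joints. Thus some joint overshoots by at least the same fraction.

Moreover, the solution of (1) from $(q_\star+\varepsilon K^{-1}f,0)$ satisfies $\tilde q(t)=\varepsilon P(t)f+o(\varepsilon)$ for each fixed $t$. Thus every positive level below $\mathcal O$ is exceeded by all sufficiently small nonlinear steps in a suitable direction.

In contrast, our upper bounds concern only (2) and Definition 1. In particular, $\mathcal O=0$ does not prevent one joint from passing its target during a step of several joints.

### C. Some properties of nonnegative responses

We use the variable $\sigma=-s$, where $s$ is the Laplace variable. Define

$$
L(\sigma):=\sigma^2M-\sigma(D-J)+K,\qquad Y:=L^{-1},\qquad h_f:=f^\top Yf.
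$$

We call the zeros of $\det L$ the *rates* of (2). They are the negatives of its poles. For $\operatorname{Re}\sigma<0$,

$$
Y(\sigma)=K^{-1}+\sigma\int_0^\infty e^{\sigma t}P(t)\,dt=-\int_0^\infty e^{\sigma t}\dot P(t)\,dt. \tag{4}
$$

The next lemma is the rational case of the Pringsheim–Landau theorem [15].

**Lemma 1.** *Let $f\ne0$ satisfy $f^\top P(t)f\ge0$ for all $t\ge0$, and let $a(f)$ be the least real part of a pole of $h_f$. Then $0<a(f)<\infty$. For real $\sigma$, the integral $\int_0^\infty e^{\sigma t}f^\top Pf\,dt$ converges exactly when $\sigma<a(f)$. Moreover, $h_f$ increases strictly from $f^\top K^{-1}f$ to $+\infty$ on $[0,a(f))$.*

*Proof.* The function $f^\top Pf$ is a bounded, nonzero exponential polynomial. Its transform $\psi(\sigma)=(h_f(\sigma)-h_f(0))/\sigma$ has the same poles as $h_f$. Hence $0\le a(f)<\infty$, and $\psi$ is given by the integral for $\operatorname{Re}\sigma<a(f)$.

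If $a(f)+i\omega$ is a pole, nonnegativity gives $\psi(\sigma)\ge|\psi(\sigma+i\omega)|\to\infty$ as $\sigma\uparrow a(f)$. So $a(f)$ is itself a pole, and it is nonzero because $L(0)=K$. The remaining claims follow from (4). ∎

### D. Problem formulation

Under Assumption 1, find all $(M,D,J,K)$ for which $\mathcal O=0$. Then, for given overdamped $(M,D,K)$, find the least overshoot compatible with a prescribed value of $\|J\|$.

## III. On the overshoot caused by gyroscopic forces

In this section, we show that no choice of the remaining parameters compensates for a gyroscopic term.

**Theorem 1.** *Consider (2) with $J\ne0$. Then there exist $f\in\operatorname{range}J$ and $t>0$ such that $f^\top P(t)f<0$. In particular, $\mathcal O>0$.*

*Proof.* Write $J=UJ_0U^\top$, where the columns $u_i$ of $U$ form an orthonormal basis of $\operatorname{range}J$ and $J_0$ is invertible. Suppose that $\operatorname{sym}(U^\top P(t)U)\succeq0$ for all $t\ge0$.

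Let $a:=\min_i a(u_i)$. Every nonzero $f=Uv$ satisfies $f^\top Pf\le\|v\|^2\sum_i u_i^\top Pu_i$, so $a(f)\ge a$. Define

$$
Z(\sigma):=U^\top Y(\sigma)U,\qquad G(\sigma):=\operatorname{sym}Z(\sigma),
$$

for those $\sigma\in(0,a)$ that are not rates. By Lemma 1, with $c:=\lambda_{\min}(K^{-1})$,

$$
G(\sigma)\succeq cI,\qquad \|G(\sigma)\|\to\infty\quad\text{as }\sigma\uparrow a. \tag{5}
$$

On the other hand, $Y-Y^\top=Y(L^\top-L)Y^\top=-2\sigma YJY^\top$. Hence

$$
Z-Z^\top=-2\sigma ZJ_0Z^\top.
$$

Write $Z=G^{1/2}(I+A)G^{1/2}$ with $A$ skew-symmetric. The last identity becomes

$$
\sigma G^{1/2}J_0G^{1/2}=-A(I-A^2)^{-1}.
$$

The right-hand side is normal, and its eigenvalues have moduli $|\omega|/(1+\omega^2)\le1/2$, where $i\omega$ runs over the eigenvalues of $A$. Therefore,

$$
\frac12\ge\sigma\|G^{1/2}J_0G^{1/2}\|\ge\frac{\sigma\sqrt c}{\|J_0^{-1}\|}\,\|G(\sigma)\|^{1/2}.
$$

Since $a>0$, this contradicts (5). ∎

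For large gyroscopic forces there is an explicit bound, independent of the dimension. A bar denotes normalization by the stiffness, as in $\bar M:=K^{-1/2}MK^{-1/2}$.

**Proposition 1.** *If $J\ne0$, then*

$$
\mathcal O\ge1-(\pi+2)\frac{\sqrt{\|\bar M\|+\|\bar D\|^2}}{\|\bar J\|}.
$$

*Proof.* Choose coordinates with $K=I$, and put $\gamma:=\|J\|$ and $\tau:=(\|M\|+\|D\|^2)^{1/2}$. The state $z=(\tilde q,M^{1/2}\dot{\tilde q})$ obeys $\dot z=\mathcal Fz$, where

$$
\|e^{\mathcal Ft}\|\le1,\qquad \mathcal F^{-1}=\begin{bmatrix}J-D&-M^{1/2}\\M^{1/2}&0\end{bmatrix}.
$$

Take a complex unit vector $u$ with $Ju=i\gamma u$, and let $z(0)=(u,0)$. Then $\mathcal F^{-1}z(0)=i\gamma z(0)+v$ with $\|v\|\le\tau$. With $w(t):=e^{\mathcal Ft}v$, it follows that $z=i\gamma\dot z+\dot w$. Thus $y:=z+w/(i\gamma)$ satisfies

$$
\dot y=-iy/\gamma+w/\gamma^2,\qquad \|y-z\|\le\tau/\gamma.
$$

Variation of constants gives $\|y(\pi\gamma)+y(0)\|\le\pi\tau/\gamma$. Consequently, $\|P(\pi\gamma)u+u\|\le(\pi+2)\tau/\gamma$, and

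$$
\lambda_{\min}(\operatorname{sym}P(\pi\gamma))\le\operatorname{Re}u^*P(\pi\gamma)u\le-1+(\pi+2)\tau/\gamma.\qquad∎
$$

## IV. Tuning guidelines for removing the overshoot

In this section, we first describe all overshoot-free systems. Then we identify those that tolerate errors in the damping.

### A. The exact condition

We use Rellich's theorem [16, Ch. II, §6]: a real symmetric matrix that depends analytically on $\sigma\in\mathbb R$ has analytic eigenvalues and an analytic orthonormal eigenbasis. For $J=0$, it gives

$$
L(\sigma)=\sum_{i=1}^n\mu_i(\sigma)u_i(\sigma)u_i(\sigma)^\top,\qquad \det L=\prod_{i=1}^n\mu_i. \tag{6}
$$

Each branch $\mu_i$ is positive for $\sigma\le0$ and for large $\sigma$. We call a zero of a branch *descending* if the branch is positive immediately to its left, and *ascending* otherwise. Zeros of different branches are counted separately. This is the bookkeeping behind the sign characteristic of [17].

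**Theorem 2.** *For the system (2), the following are equivalent.*

*(i) $\mathcal O=0$.*

*(ii) $J=0$, the distinct rates are real numbers $0<\lambda_1<\dots<\lambda_r$, and*

$$
Y(\sigma)=\sum_{j=1}^r\left[\frac{R_j}{\lambda_j-\sigma}+\frac{S_j}{(\lambda_j-\sigma)^2}\right], \tag{7}
$$

*where $S_j\succeq0$ and $\rho_j:=R_1+\dots+R_j\succeq0$ for every $j$.*

*(iii) There is a finite positive semidefinite matrix measure $\nu$, compactly supported in $(0,\infty)$, such that*

$$
P(t)=\int(1+\lambda t)e^{-\lambda t}\,d\nu(\lambda). \tag{8}
$$

*Proof.* Clearly (iii) implies (i). Assume (ii). Since $Y=O(\sigma^{-2})$ at infinity, $\rho_r=0$. By (4) and summation by parts,

$$
-\dot P(t)=\sum_j(R_j+tS_j)e^{-\lambda_jt}
=t\sum_{j<r}\rho_j\int_{\lambda_j}^{\lambda_{j+1}}e^{-\lambda t}d\lambda+t\sum_jS_je^{-\lambda_jt}.
$$

Integrating from $t$ to $\infty$ gives (8), where $\lambda^2d\nu$ has density $\rho_j$ on $(\lambda_j,\lambda_{j+1})$ and an atom $S_j$ at $\lambda_j$.

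Now assume (i). Theorem 1 gives $J=0$, so $P(t)$ is symmetric and $P(t)\succeq0$. We prove the rest of (ii) in four steps.

*Step 1: a flag of loads.* Set $a(0):=\infty$ and

$$
V_\lambda^-:=\{f:a(f)\ge\lambda\},\qquad V_\lambda^+:=\{f:a(f)>\lambda\}.
$$

These are subspaces by Lemma 1, since $(f+g)^\top P(f+g)\le2f^\top Pf+2g^\top Pg$. The numbers $m(\lambda):=\dim V_\lambda^--\dim V_\lambda^+$ vanish except at real rates, and they sum to $n$. Moreover, the Cauchy–Schwarz inequality applied to (4) shows that

$$
g^\top Yf\ \text{ has no pole in }\ \operatorname{Re}\sigma<\tfrac12\big(a(f)+a(g)\big). \tag{9}
$$

*Step 2: counting zeros.* Take a complement of $V_\lambda^+$ in $V_\lambda^-$. On its unit sphere, $h_f(\sigma)$ increases to $+\infty$ as $\sigma\uparrow\lambda$. The divergence is uniform, by monotonicity and compactness. By the minimax principle, at least $m(\lambda)$ of the eigenvalues $1/\mu_i$ of $Y$ tend to $+\infty$. So there are at least $m(\lambda)$ descending zeros at $\lambda$, and at least $n$ in total.

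A descending zero of even order contributes at least two zeros to $\det L$, counted with multiplicity. A descending zero of odd order begins a bounded interval on which its branch is negative. We pair it with the ascending zero at the other end, and the pair also contributes at least two.

Since $\det L$ has degree $2n$, all these inequalities are equalities. Thus all rates are real, and there are exactly $m(\lambda)$ descending zeros at $\lambda$. Furthermore, each zero has one of the following types, with the stated contribution to the principal part of $Y$:

$$
\begin{array}{ll}
\text{simple descending:}& xx^\top/(\lambda-\sigma),\\
\text{simple ascending:}& -yy^\top/(\lambda-\sigma),\\
\text{double descending:}& zz^\top/(\lambda-\sigma)^2+(zw^\top+wz^\top)/(\lambda-\sigma).
\end{array}
$$

Here $x,y,z$ are nonzero multiples of the corresponding $u_i(\lambda)$, and $w$ is a real vector. This proves (7) with $S_j\succeq0$.

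*Step 3: all vectors $x,y,z,w$ attached to $\lambda$ are orthogonal to $V_\lambda^+$.* Let $V'$ consist of the $f\in V_\lambda^-$ that are orthogonal to the $m(\lambda)$ vectors $x,z$. For $f\in V'$, the principal part of $h_f$ at $\lambda$ is $-\sum(y^\top f)^2/(\lambda-\sigma)$. Since $h_f\ge0$ on $[0,\lambda)$, every $y^\top f$ vanishes. Then $h_f$ has no pole at $\lambda$, so $f\in V_\lambda^+$.

Comparing dimensions, we find that $V'=V_\lambda^+$ and that the functionals $x^\top,z^\top$ are independent on $V_\lambda^-$. Given a pair $(z,w)$, choose $g\in V_\lambda^-$ with $z^\top g=1$ and annihilated by the other functionals. For $f\in V_\lambda^+$, the principal part of $g^\top Yf$ at $\lambda$ is $w^\top f/(\lambda-\sigma)$. It vanishes by (9).

*Step 4: the partial sums.* Fix $j$, and let the columns of $\Xi_j$ be all the vectors attached to $\lambda_1,\dots,\lambda_j$. Then

$$
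\rho_j=\Xi_j\Sigma_j\Xi_j^\top,
$$

where $\Sigma_j$ is block diagonal with blocks $1$, $-1$, and $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Note that $\Sigma_j^2=I$. Let $n_+$ and $n_-$ count its positive and negative eigenvalues. By Step 2, $n_+=\operatorname{codim}V_{\lambda_j}^+$. By Step 3, $\operatorname{rank}\Xi_j\le n_+$, so $\dim\ker\Xi_j\ge n_-$.

The $n\times2n$ matrix $\Xi_r$ has rank $n$, since otherwise $f^\top Y\equiv0$ for some $f\ne0$. From $\rho_r=0$ we get $\ker\Xi_r=\operatorname{range}(\Sigma_r\Xi_r^\top)$, and the bilinear form $\Sigma_r$ vanishes on this subspace. Padding vectors with zeros shows that the form $\Sigma_j$ vanishes on $\ker\Xi_j$. Hence it also vanishes on

$$
\mathcal N_j:=\Sigma_j\ker\Xi_j.
$$

The $\Sigma_j$-orthogonal complement of $\mathcal N_j$ is $\operatorname{range}\Xi_j^\top$. In particular,

$$
\mathcal N_j\subseteq\operatorname{range}\Xi_j^\top,\qquad\dim\mathcal N_j\ge n_-. \tag{10}
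$$

If $f^\top\rho_jf<0$, then $\Sigma_j$ is nonpositive on $\mathcal N_j\oplus\mathbb R\,\Xi_j^\top f$. This subspace has dimension greater than $n_-$, which is impossible. Therefore $\rho_j\succeq0$. ∎

**Corollary 1.** *If $\mathcal O=0$, then every collocated step response is monotone, and*

$$
0\prec P(t)\preceq(1+\lambda_1t)e^{-\lambda_1t}K^{-1}.
$$

*The upper bound is attained by a critically damped scalar system.*

*Proof.* The measure constructed above has total mass $K^{-1}$ and support in $[\lambda_1,\lambda_r]$. The integrand of (8) is positive and nonincreasing in both $t$ and $\lambda$. ∎

**Remark 2.** For overshoot-free systems, the sharp bound on the 98% rise time in the norm $\|K^{1/2}\tilde q\|$ is therefore $x_0/\lambda_1$, where $(1+x_0)e^{-x_0}=0.02$ and $x_0\approx5.83$. The constant $4$ in [1, Theorem 5] is too small. For $M=K=1$ and $D=2$, that theorem gives the time $4$, at which the error is still $5e^{-4}\approx9\%$.

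### B. The weakest robust rule

The natural damping is seldom known accurately, so a useful rule must tolerate small errors in $D$. We call $(M,D,K)$ *strictly overdamped* if

$$
D\succ\sigma_0M+\sigma_0^{-1}K\quad\text{for some }\sigma_0>0. \tag{11}
$$

This is the standard matrix form of Duffin's condition [7], [8]. The sufficiency in the next theorem follows readily from the classical sign structure of overdamped systems. The new part is the necessity.

**Theorem 3.** *Let $J=0$ and $M,D,K\succ0$. Then $\mathcal O=0$ for all symmetric damping matrices in some neighborhood of $D$ if and only if (11) holds. The nonstrict version of (11) implies $\mathcal O=0$ at $D$.*

*Proof.* Condition (11) says that $L(\sigma_0)\prec0$. Each branch in (6) then has a zero on each side of $\sigma_0$, and these are all the $2n$ zeros. Thus $S_j=0$, $R_j\succeq0$ for $\lambda_j<\sigma_0$, and $R_j\preceq0$ for $\lambda_j>\sigma_0$. Since $\sum_jR_j=0$, every $\rho_j$ is positive semidefinite, and Theorem 2 gives $\mathcal O=0$. Condition (11) is open in $D$, and the nonstrict case follows by continuity of $P(t)$.

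Conversely, assume that $\mathcal O=0$ near $D$. Replacing $D$ by $D-\delta I$, with small $\delta>0$, replaces $\mu_i$ by $\mu_i+\delta\sigma$. A double descending zero would turn into two nonreal rates, contrary to Theorem 2. So all zeros of the branches are simple.

Let $\alpha$ be the smallest ascending zero and $\beta$ the largest descending zero. If $\beta<\alpha$, the $n$ descending zeros lie on different branches. Then $L\prec0$ on $(\beta,\alpha)$, which is (11).

Suppose instead that $\alpha\le\beta$. The same replacement moves ascending zeros to the left and descending zeros to the right, so we may assume that $\alpha=\lambda_j<\beta$. We now choose two vectors.

Since $m(\beta)\ge1$, there is a nonzero $f\in V_{\lambda_j}^+$. By Step 3 of the previous proof, $R_if=0$ for $i\le j$. Thus $Yf$ has no pole at $\lambda_1,\dots,\lambda_j$.

Since $n_-\ge1$, (10) gives $g$ with $0\ne\Xi_j^\top g\in\mathcal N_j$, and hence $\rho_jg=0$. The vectors attached to a single rate are mutually orthogonal, so $R_ig\ne0$ for some $i\le j$. For the least such $i$ we have $\rho_ig\ne0$. Therefore,

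$$
g^\top\rho_ig>0\quad\text{for some }i<j. \tag{12}
$$

Perturb $D$ to $D+\delta\Delta$, where $\Delta:=fg^\top+gf^\top$. Let $\mathcal C$ be a positively oriented circle that separates $\lambda_1,\dots,\lambda_j$ from the other rates. On $\mathcal C$, the perturbed inverse is

$$
Y_\delta=Y+\delta\sigma Y\Delta Y+\delta^2\sigma^2Y\Delta Y\Delta Y+O(\delta^3).
$$

For small $\delta$, the matrix $\rho(\delta):=-\frac1{2\pi i}\oint_{\mathcal C}Y_\delta\,d\sigma$ is one of the partial sums of the perturbed system. Theorem 2 gives $\rho(\delta)\succeq0$.

Because $Yf$ is holomorphic inside $\mathcal C$, the first two terms of the expansion contribute nothing to $f^\top\rho(\delta)f$. For the third, use $\Delta Yf=(g^\top Yf)f+h_fg$ and $R_if=0$ to obtain

$$
f^\top\rho(\delta)f=\delta^2\sum_{i\le j}\phi_i\,g^\top R_ig+O(\delta^3),
\qquad\phi_i:=\lambda_i^2h_f(\lambda_i)^2.
$$

By Lemma 1, $\phi_1<\dots<\phi_j$. Summation by parts, $\rho_jg=0$, and (12) give

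$$
\sum_{i\le j}\phi_i\,g^\top R_ig=-\sum_{i<j}(\phi_{i+1}-\phi_i)\,g^\top\rho_ig<0.
$$

This contradicts $\rho(\delta)\succeq0$. ∎

**Remark 3.** Rule (3) implies the nonstrict version of (11), with $\sigma_0^2=\lambda_{\max}(T^{-\top}KT^{-1})/\lambda_{\max}(M_{d\star})$. Strict inequality in (3) implies (11). Thus (3) does remove the overshoot when $J=0$, and (11) is its largest robust extension.

## V. Quantifying the least overshoot

In this section, we fix $n\ge2$ and matrices $M,D,K$ that satisfy (11), and we study

$$
\Omega(\gamma):=\inf\{\mathcal O:\ J=-J^\top,\ \|J\|=\gamma\}.
$$

The symbols $Y_0$, $P_0$, $\lambda_j$, $R_j$, and $\rho_j$ now refer to the system with $J=0$. Its *slow rates* are $\lambda_1<\dots<\lambda_\ell<\sigma_0$. Their multiplicities $n_j=\operatorname{rank}R_j$ sum to $n$. If $j\le\ell$ and $f\in\ker\rho_j$, then $R_if=0$ for $i\le j$, so $Y_0f$ is regular at $\lambda_j$.

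For $\ell\ge2$, define

$$
\kappa:=\max_{j<\ell}\frac{2\lambda_{j+1}}{\lambda_{j+1}-\lambda_j}.
$$

Furthermore, define

$$
\begin{aligned}
\mathcal T&:=\{J=-J^\top:\ R_jJ\,(Y_0f)(\lambda_j)=0\ \text{ for all }j\le\ell,\ f\in\ker\rho_j\},\\
\Gamma&:=\sup\{\|J\|:\ J\in\mathcal T,\ \|R_j^{1/2}JR_j^{1/2}\|\le1\ \text{ for all }j\le\ell\}.
\end{aligned}
$$

**Theorem 4.** *Let $n\ge2$, and let $(M,D,K)$ be strictly overdamped.*

*(i) If all slow rates are simple, there are $c,C>0$, depending only on $M,D,K$, such that*

$$
c\min\{1,\gamma\}^\kappa\le\Omega(\gamma)\le C\min\{1,\gamma\}^\kappa\qquad\text{for all }\gamma>0.
$$

*(ii) If some slow rate is repeated, then $0<\Gamma<\infty$ and*

$$
\lim_{\gamma\downarrow0}\gamma\ln\frac1{\Omega(\gamma)}=\frac\pi2\,\Gamma.
$$

A gyroscopic force can rotate a repeated mode, or it can misalign the left and right slow eigenvectors. The next lemma shows that these two effects serve as coordinates for $J$, so a small $J$ cannot avoid both.

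**Lemma 2.** *For small $J$, there are real $n\times n$ matrices $X$, $A=\operatorname{diag}(A_1,\dots,A_\ell)$, and $B=(B_{jk})$, analytic in $J$ and partitioned according to $n_1,\dots,n_\ell$, with the following properties.*

*(a) $X$ is invertible, $A_j(0)=\lambda_jI$, $B(0)=I$, and, uniformly for small $J$ and $t\ge0$,*

$$
Q(t):=X^{-1}P(t)X^{-\top}=e^{-At}B+O(e^{-\sigma_0t}). \tag{13}
$$

*(b) With $N_j:=\operatorname{skew}A_j$,*

$$
A_j=\lambda_jI+N_j+O(\|J\|^2),\qquad
\|N_j\|=\lambda_j\|R_j^{1/2}JR_j^{1/2}\|+O(\|J\|^2).
$$

*(c) The map $\Phi(J):=\big((N_j)_j,(B_{jk})_{j<k}\big)$ is a local diffeomorphism at $0$. The kernel of the derivative of $(B_{jk})_{j<k}$ at $0$ is $\mathcal T$.*

*Proof.* For $j\le\ell$, write $R_j=\lambda_jE_jE_j^\top$ with $E_j\in\mathbb R^{n\times n_j}$. The matrix $E:=[E_1\ \cdots\ E_\ell]$ is invertible. Indeed, the remaining $R_j$ are negative semidefinite and sum to $-\rho_\ell$, so $E^\top f=0$ forces $Y_0f\equiv0$. Write $E^{-\top}=[F_1\ \cdots\ F_\ell]$. Then $\ker\rho_j$ is the range of $[F_{j+1}\ \cdots\ F_\ell]$.

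Write (2) as $\dot z=-\mathcal A(J)z$ with $z=(\tilde q,\dot{\tilde q})$. The eigenvalue $\lambda_j$ of $\mathcal A(0)$ is semisimple, and the columns of $\left[\begin{smallmatrix}E_j\\-\lambda_jE_j\end{smallmatrix}\right]$ form a basis of its eigenspace. Apply to this basis the Riesz projection of $\mathcal A(J)$ for the eigenvalues near $\lambda_j$. This gives a real analytic basis of the perturbed invariant subspace. Let $X_j$ be its position block, and let $A_j$ represent $\mathcal A(J)$ in it.

The other eigenvalues stay in a compact subset of $\operatorname{Re}\sigma>\sigma_0$. Hence

$$
P(t)=\sum_{j\le\ell}X_je^{-A_jt}W_j+O(e^{-\sigma_0t}),
$$

with analytic coefficients $W_j$. Comparison with $P_0(t)=\sum_j\lambda_j^{-1}R_je^{-\lambda_jt}$ gives $W_j(0)=E_j^\top$. Put $X:=[X_1\ \cdots\ X_\ell]$, stack the $W_j$ into $W$, and put $B:=WX^{-\top}$. This proves (a).

By (4), the difference $\sigma^{-1}Y-X(A-\sigma I)^{-1}BX^\top$ is analytic in $(\sigma,J)$ near each $(\lambda_j,0)$. Let a prime denote the derivative at $0$ in the direction $J$. Since $Y'=-\sigma Y_0JY_0$, the principal part of $-Y_0JY_0$ at $\lambda_j$ is

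$$
-\frac{E_jA_j'E_j^\top}{(\lambda_j-\sigma)^2}
+\frac{X_j'E_j^\top+E_jX_j'^\top+\sum_kE_jB_{jk}'E_k^\top}{\lambda_j-\sigma}.
$$

Comparing the double poles gives

$$
A_j'=\lambda_j^2E_j^\top JE_j. \tag{14}
$$

This matrix is skew-symmetric and has norm $\lambda_j\|R_j^{1/2}JR_j^{1/2}\|$, which proves (b).

Next, $Y_0JY_0$ is skew-symmetric, and taking skew parts removes the terms with $X_j'$. Multiplying on the right by $F_k$, with $k>j$, then gives

$$
B_{jk}'=-2\lambda_jE_j^\top J\,(Y_0F_k)(\lambda_j). \tag{15}
$$

This identifies the kernel in (c).

The domain and target of $\Phi$ both have dimension $n(n-1)/2$, so it remains to prove that its derivative is injective. Suppose that all the matrices (14) and (15) vanish, and assume inductively that $JE_i=0$ for $i<j$. Then $E_j^\top JE_i=0$ for $i\le j$. If $j<\ell$, put $F:=[F_{j+1}\ \cdots\ F_\ell]$ and insert $I=\sum_iE_iF_i^\top$ in (15):

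$$
E_j^\top J\,[E_{j+1}\ \cdots\ E_\ell]\;(F^\top Y_0F)(\lambda_j)=0.
$$

For the system with $J=0$, every nonzero $f\in\operatorname{range}F$ has $a(f)>\lambda_j$. So the last factor is positive definite, by Theorem 3 and Lemma 1. Thus $E_j^\top JE=0$, and this also holds when $j=\ell$. Hence $JE_j=0$, and the induction gives $J=0$. ∎

*Proof of Theorem 4.* Let $\gamma=\|J\|$ be small. Since $X$ and $X^{-1}$ are bounded, $\mathcal O$ is within constant factors of $\sup_t\max\{0,-\lambda_{\min}(\operatorname{sym}Q(t))\}$. For any fixed $t_1$, Lemma 2 gives $B=I+O(\gamma)$ and

$$
e^{-A_jt}=e^{-\lambda_jt}\big(e^{-N_jt}+O(\gamma)\big),\qquad0\le t\le t_1/\gamma. \tag{16}
$$

*Step 1: overshoot from misalignment.* Suppose that $b:=\|B_{jk}\|\ge\gamma^2$ for some $j<k$. Choose a unit vector $v$ with $\|B_{jk}v\|=b$. Let $\xi$ have $j$th block $-B_{jk}v/2$, $k$th block $v$, and zeros elsewhere. For $t=O(\ln(1/\gamma))$, we have $e^{-N_jt}=I+o(1)$. Thus (13) and (16) give

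$$
\xi^\top Q(t)\xi\le-\tfrac15b^2e^{-\lambda_jt}+C_1e^{-\lambda_kt}
$$

for a constant $C_1>0$. Choose $t$ so that $e^{(\lambda_k-\lambda_j)t}=10C_1/b^2$. This time is $O(\ln(1/\gamma))$, and the right-hand side equals $-C_1e^{-\lambda_kt}$. Hence

$$
\mathcal O\ge c\,b^{2\lambda_k/(\lambda_k-\lambda_j)}\ge c\,b^\kappa. \tag{17}
$$

*Step 2: proof of (i).* All blocks are scalars, so $N_j=0$. By Lemma 2(c), $\max_{j<k}|B_{jk}|$ is comparable to $\gamma$. Thus (17) proves the lower bound for small $\gamma$.

For the upper bound, take an index $j$ that attains $\kappa$. Use $\Phi^{-1}$ to choose $J$ with $B_{j,j+1}=b>0$ and all other entries of $B$ above the diagonal equal to zero. Its norm $\gamma$ is comparable to $b$, and by continuity it takes every small positive value.

Let $Q^\circ(t):=Q(t)-be^{-A_jt}e_je_{j+1}^\top$. Since $A_1<\dots<A_n$,

$$
e^{At/2}Q^\circ(t)e^{At/2}=I+O(\gamma)+O(e^{-(\sigma_0-A_n)t})
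$$

for all $t\ge0$. Hence there is a fixed $t_0$ such that, for $t\ge t_0$ and small $\gamma$,

$$
\xi^\top Q(t)\xi\ge\tfrac12\sum_ie^{-A_it}\xi_i^2+be^{-A_jt}\xi_j\xi_{j+1}
\ge\tfrac12\big(e^{-A_{j+1}t}-b^2e^{-A_jt}\big)\xi_{j+1}^2.
$$

The last expression is negative only if $e^{-(A_{j+1}-A_j)t}<b^2$. In that case,

$$
b^2e^{-A_jt}\le b^{2A_{j+1}/(A_{j+1}-A_j)}=b^{\kappa+O(\gamma^2)}\le C\gamma^\kappa.
$$

On $[0,t_0]$, we have $\operatorname{sym}Q\succ0$ for small $\gamma$, by Corollary 1 and continuity. This proves the upper bound for small $\gamma$.

Finally, $\mathcal O$ is a supremum of continuous functions of $J$, so it is lower semicontinuous. By Theorem 1 and Proposition 1, it has a positive lower bound on $\|J\|\ge\gamma_0$ for each $\gamma_0>0$. Together with $\mathcal O\le1$, this extends both bounds to all $\gamma$.

*Step 3: the lower bound on $\Omega$ in (ii).* By Lemma 2, $\mathcal T$ has dimension $\sum_jn_j(n_j-1)/2>0$, and $\max_j\|R_j^{1/2}JR_j^{1/2}\|$ is a norm on it. Hence $0<\Gamma<\infty$, and the supremum is attained.

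If $\|B_{jk}\|\ge\gamma^2$ for some $j<k$, then (17) gives $\mathcal O\ge c\gamma^{2\kappa}$, which is more than we need. Otherwise, $J$ is within $O(\gamma^2)$ of $\mathcal T$, so

$$
\eta:=\max_j\|N_j\|/\lambda_j\ge\gamma/\Gamma-O(\gamma^2).
$$

Take a maximizing $j$ and a unit vector $\xi$ in block $j$, lying in a plane of fastest rotation of $N_j$. Fix $\varepsilon\in(0,1)$ and put $t:=(\pi/2+\varepsilon)/\|N_j\|$. By (13) and (16),

$$
\xi^\top Q(t)\xi=e^{-(\pi/2+\varepsilon)/\eta}\big(-\sin\varepsilon+o(1)\big).
$$

Letting $\gamma\downarrow0$ and then $\varepsilon\downarrow0$ gives $\limsup\gamma\ln(1/\Omega)\le\pi\Gamma/2$.

*Step 4: the upper bound on $\Omega$ in (ii).* Let $J_*\in\mathcal T$ attain $\Gamma$, and take $J=\Phi^{-1}(s\,\Phi'(0)J_*)=sJ_*+O(s^2)$ for small $s>0$. Its norm $\gamma$ takes every small positive value. For this choice, $B_{jk}=0$ for all $j<k$, and $\eta=\gamma/\Gamma+O(\gamma^2)$.

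Fix $\varepsilon\in(0,1)$ and put $\theta:=e^{-(\pi/2-\varepsilon)/\eta}$. We claim that, for small $\gamma$,

$$
\operatorname{sym}Q(t)+2\theta I\succeq0\qquad\text{for all }t\ge0. \tag{18}
$$

Let $\Lambda:=A(0)$ and $t_1:=4\Gamma/\lambda_1$. Since $B$ is block lower triangular, (13) and (16) give, for $t\le t_1/\gamma$,

$$
e^{\Lambda t/2}(Q+2\theta I)e^{\Lambda t/2}
=\operatorname{diag}_j\big(e^{-N_jt}+2\theta e^{\lambda_jt}I\big)+O(\gamma)+O(e^{-(\sigma_0-\lambda_\ell)t}).
$$

If $\|N_j\|t\le\pi/2-\varepsilon$, then $\operatorname{sym}e^{-N_jt}\succeq(\sin\varepsilon)I$. Otherwise $\theta e^{\lambda_jt}\ge1$, while $\operatorname{sym}e^{-N_jt}\succeq-I$. In both cases, the symmetric part of the $j$th displayed block is at least $(\sin\varepsilon)I$.

This proves (18) on $[t_0,t_1/\gamma]$ for a fixed $t_0=t_0(\varepsilon)$. On $[0,t_0]$, it follows from Corollary 1 and continuity. For $t\ge t_1/\gamma$, we have $\|Q(t)\|\le Ce^{-\lambda_1t/2}\le Ce^{-2\Gamma/\gamma}\le\theta$.

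Thus $\Omega(\gamma)\le C\theta$. Letting $\gamma\downarrow0$ and then $\varepsilon\downarrow0$ gives $\liminf\gamma\ln(1/\Omega)\ge\pi\Gamma/2$. ∎

**Remark 4.** For $M=K=I$ and $D=dI$ with $d>2$, there is one slow rate, and $R_1=I/\sqrt{d^2-4}$. Hence, for every $n\ge2$,

$$
\Omega(\gamma)=\exp\left(-\Big(\frac\pi2+o(1)\Big)\frac{\sqrt{d^2-4}}{\gamma}\right)\qquad\text{as }\gamma\downarrow0.
$$

## VI. Case studies

### A. A real spectrum with overshoot

Let $J=0$, $M=I_2$, $K=\operatorname{diag}(2,12)$, and $D=\left[\begin{smallmatrix}3&\delta\\\delta&7\end{smallmatrix}\right]$. At $\delta=0$, the system consists of two overdamped oscillators with rates $\{1,2\}$ and $\{3,4\}$. Thus $\mathcal O=0$, although (11) fails.

For small $\delta\ne0$, the rates remain real and simple. However, the expansion in the proof of Theorem 3, with $f=e_2$ and $g=e_1$, gives

$$
e_2^\top\rho_2e_2=\left(\tfrac1{36}-1\right)\delta^2+O(\delta^3)<0.
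$$

By Theorem 2, the system overshoots.

### B. The gain from the weakest robust rule

Let $J=0$, $T=I_2$, and $M=K=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon<1$. Rule (3) requires $D\succeq2I$. Then $e_2^\top L(\varepsilon)e_2<0$, so the slowest rate is below $\varepsilon$.

The nonstrict version of (11) allows $D=2M$, for which every rate equals $1$, and (11) allows damping arbitrarily close to it. The improvement in decay rate is therefore unbounded as $\varepsilon\downarrow0$.

### C. Gyroscopic forces that remove almost all overshoot

For $0<g<1/2$, let

$$
K=I_2,\qquad M=\tfrac14g^4I_2,\qquad D=\operatorname{diag}(g^3,1+g^3).
$$

With $J=0$, the first coordinate has damping ratio $g$ and the second is overdamped. Thus $\mathcal O=e^{-\pi g/\sqrt{1-g^2}}$, which tends to $1$ as $g\downarrow0$.

Now take $J=g(e_1e_2^\top-e_2e_1^\top)$. The eigenvalues of $D-J$ are

$$
b_\pm=g^3+\tfrac12\big(1\pm\sqrt{1-4g^2}\big)>g^2.
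$$

The scalar systems $\frac14g^4\ddot\varphi+b_\pm\dot\varphi+\varphi=0$ are therefore overdamped. Their solutions $\varphi_\pm$ with $\varphi(0)=1$ and $\dot\varphi(0)=0$ take values in $(0,1]$. Diagonalizing $D-J$ gives

$$
P=\frac{\varphi_++\varphi_-}2I+\frac{\varphi_+-\varphi_-}{2\sqrt{1-4g^2}}\big(\operatorname{diag}(-1,1)-2J\big).
$$

Since $|\varphi_+-\varphi_-|\le\min\{1,\varphi_++\varphi_-\}$, this formula and Theorem 1 yield

$$
0<\mathcal O\le\tfrac12\big((1-4g^2)^{-1/2}-1\big).
$$

For $g=0.05$, the gyroscopic term makes the spectrum real and lowers the overshoot from about 85% to less than 0.26%. So gyroscopic forces can remove an arbitrarily large fraction of the overshoot, but never all of it.

## VII. Concluding remarks and future work

We have characterized the linearized mechanical closed loops whose collocated step responses never overshoot. They have no gyroscopic term, and the ones that tolerate damping errors are exactly the strictly overdamped systems. This fixes how far the overshoot-removal rule of [1] can be relaxed. For strictly overdamped systems, we have also found the least overshoot under small gyroscopic forces: up to constant factors when the slow rates are simple, and with the exact exponential constant otherwise.

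Two questions remain open. The estimates of Theorem 4 are not uniform in $(M,D,K)$, and they do not cover overshoot-free systems that fail (11), such as critically damped ones. Moreover, although the obstruction of Theorem 1 holds for the nonlinear closed loop, we have not given conditions that exclude overshoot for nonlinear steps of finite size.
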